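Claude

*Autonomous unpublished manuscript*

UDC 519.853

# REGULARIZABILITY OF VECTOR CONVEX OPTIMIZATION PROBLEMS: ONE LIMIT, TWO LIMITS, OR NO NUMBER OF LIMITS

We determine how many successive limits are needed to recover the distance from a point to the Pareto set of $N+1$ convex functionals on a Hilbert space $H$ from perturbed data with known error levels. The functionals are continuous, have a coercive sum, and are bounded on a known ball containing the Pareto set. On this class the answer depends only on $m=\min\{N+1,\dim H\}$: one limit suffices if $m=1$, exactly two are needed if $m=2$, and no number of limits suffices if $m\ge3$. We construct a smooth one-parameter family of convex problems with three objectives on $\mathbb R^3$ whose Pareto point of least norm always exists and is unique, but is not a Borel function of the parameter. For real-analytic objectives in finite dimension, one limit suffices. Applications to optimization over the Pareto set and to inconsistent feasibility and fixed point problems are given.

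## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $\varphi=(\varphi_0,\dots,\varphi_N)$ is a tuple of continuous convex functionals on $H$. Inequalities between vectors are componentwise. A point $y$ *dominates* $x$ if $\varphi(y)\le\varphi(x)$ and $\varphi(y)\ne\varphi(x)$. The solutions of the unconstrained vector problem

$$\varphi(x)\to\min,\qquad x\in H, \tag{1.1}$$

are the undominated points. They form the *Pareto set* $E(\varphi)$. An element of $E(\varphi)$ of least norm is called a *normal solution*.

Fix the ball $B=\{x:\|x\|\le3\}$; any other radius is obtained by rescaling. Let $\mathcal F$ be the class of tuples that are bounded on $B$, have a coercive sum $\sum_j\varphi_j$, and satisfy $E(\varphi)\subset B$. For $\varphi\in\mathcal F$, this sum attains its minimum on each set $\{y:\varphi(y)\le\varphi(x)\}$, and a minimizer is undominated. Thus

$$\text{for every }x\in H\text{ there is }y\in E(\varphi)\subset B\text{ with }\varphi(y)\le\varphi(x). \tag{1.2}$$

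In particular, domination can be tested within $B$. We identify tuples that agree on $B$ and use the metric $\|\varphi-\tilde\varphi\|_B=\max_j\sup_B|\varphi_j-\tilde\varphi_j|$.

For a convex Lipschitz functional $f$ on $H$, put

$$v_f(\varphi)=\inf_{x\in E(\varphi)}f(x),\qquad \rho(\varphi)=\inf_{x\in E(\varphi)}\|x\|. \tag{1.3}$$

The choices $f=\|\cdot-a\|$, $a\in H$, give the distance function of the Pareto set, which determines its closure. A method that recovers this closure in the Hausdorff metric recovers every $v_f$.

Nguyen Buong [1, 2] studied (1.1) when the $\varphi_j$ have a common minimizer. Then $E(\varphi)$ is the convex set of common minimizers. In [1] he obtained the normal solution as the strong limit of the iteration

$$c_n\Big(\sum_{j=0}^N\alpha_n^jA_j^n(z_{n+1})+\alpha_n^{N+1}z_{n+1}\Big)+z_{n+1}-z_n\ni\gamma_n(z_n-z_{n-1}), \tag{1.4}$$

where $A_j^n$ approximates $\partial\varphi_j$ and the parameters are suitably matched to the errors and increments. In most vector problems, however, the objectives conflict. We ask whether any regularization method survives when the common minimizer is not assumed.

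Individual solutions can be found by proximal methods [3], and there are approximation schemes in the space of objective values [4, 5]. Convergence of the Pareto sets themselves under perturbations is known under additional hypotheses of strict convexity type [6]. On the negative side, lexicographic solutions are known to be unstable [7], and there are lower bounds for restricted classes of first-order methods in bilevel optimization [8]. Such results do not exclude regularization, whose purpose is to overcome instability.

V. A. Vinokurov [9] connected regularizability with the first Baire class. A. C. Hansen [10] proposed measuring a computational problem by the number of successive limits it requires. We combine these ideas. Fix known error levels $h_n>0$ with $h_n\to0$. A real function $v$ on $\mathcal G\subset\mathcal F$ is *regularizable with $k$ limits* if there are real-valued maps $R_{n_1\dots n_k}$ such that

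$$\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}R_{n_1\dots n_k}(\tilde\varphi^1,\dots,\tilde\varphi^{n_k})=v(\varphi) \tag{1.5}$$

whenever $\varphi\in\mathcal G$ and $\|\tilde\varphi^n-\varphi\|_B\le h_n$ for all $n$. All the inner limits must exist. The maps are arbitrary: they need not be computable, continuous or measurable.

Our main result, Theorem 2.3, settles the question on $\mathcal F$. Let $m=\min\{N+1,\dim H\}$.

- If $m=1$, every $v_f$ is regularizable with one limit.
- If $m=2$, every $v_f$ is regularizable with two limits, and $\rho$ needs two.
- If $m\ge3$, then $\rho$ is not regularizable with any number of limits.

The negative statements are worst-case results and hold already for $C^\infty$ data. The positive statements assert the existence of regularizing maps and make no claim about their cost. Section 3 contains the applications.

Non-Borel optimal values are familiar in dynamic programming with merely Borel data, since the work of D. Blackwell [11]. Here they arise from a continuous, indeed smooth and convex, finite-dimensional problem. The coding of analytic sets by compact sets that contain an irrational number goes back to W. Hurewicz (see [12, Section 27]).

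We use the following standard facts [12]. A nonempty analytic subset of $\mathbb R^p$ is a continuous image of $\mathbb N^{\mathbb N}$, and continued fractions identify $\mathbb N^{\mathbb N}$ homeomorphically with $\mathbb I=[0,1]\setminus\mathbb Q$. Projections of Borel sets are analytic, and every nondegenerate interval contains an analytic set that is not Borel.

A real function on a metric space is of *class one* if it is a pointwise limit of continuous functions. Semicontinuous functions are of class one. So is every function for which preimages of open sets are $F_\sigma$. On a nonempty completely metrizable space, a function of class one has a point of continuity.

## 2. Main results

We begin with a family of problems on $\mathbb R^3$, with points $x=(s,z,t)$ and a real parameter $\tau$.

Fix a convex $C^\infty$ function $\sigma$ on $\mathbb R$ with $\sigma=0$ on $(-\infty,0]$, $\sigma'>0$ on $(0,\infty)$, and $\sigma'=1$ on $[1,\infty)$. Let $\kappa:\mathbb R^2\to[0,1]$ be any lower semicontinuous function. Using bump functions on rational discs, write $\kappa=\sup_k\kappa_k$, where the $\kappa_k\ge0$ are smooth and compactly supported. Let $g_1,g_2,\dots$ enumerate the functions

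$$\kappa_k(\tau,s)-t,\qquad z-t,\qquad z-\frac tn-\cos^{2k}(n!\,\pi s),\qquad n,k\ge1. \tag{2.1}$$

Each $g_i$ is the sum of a linear function of $(z,t)$ and a function $b_i(\tau,s)$ with $|b_i|\le1$ and bounded derivatives of every order. Moreover, $\partial_tg_i<0$ and $\partial_zg_i\ge0$.

Choose $0<\varepsilon_i\le2^{-i-1}$ so small that all partial derivatives of orders $1,\dots,i+1$ of $\varepsilon_i\sigma(g_i)$ and of $\varepsilon_ib_i$ are at most $2^{-i-1}$ in absolute value. Then

$$\psi(\tau,s,z,t)=\sum_{i\ge1}\varepsilon_i\sigma(g_i)$$

is nonnegative and $C^\infty$. Each of its derivatives of positive order is bounded, and its first partial derivatives are bounded by $1/2$. Define

$$\varphi_0^\tau=s^2+\sigma(t-1)+\psi(\tau,s,z,t),\qquad \varphi_1^\tau=(s-1)^2,\qquad \varphi_2^\tau=(z-1)^2. \tag{2.2}$$

The idea is that the first two objectives fix $s$, and the third then maximizes $z$ over a planar convex set. The upper edge of this set is horizontal for irrational $s$ and tilted for rational $s$.

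**Theorem 2.1.** *For every $\tau\in\mathbb R$, the tuple $\varphi^\tau$ belongs to $\mathcal F$, and*

$$E(\varphi^\tau)\cap\{t<1\}=\{(s,0,t):\ s\in\mathbb I,\ \kappa(\tau,s)\le t<1\}. \tag{2.3}$$

*The Pareto front $\varphi^\tau(E(\varphi^\tau))$ does not depend on $\tau$.*

**Proof.** In all four variables,

$$\nabla^2\sigma(g_i)=\sigma''(g_i)\nabla g_i\nabla g_i^{T}+\sigma'(g_i)\nabla^2b_i .$$

The first term is positive semidefinite, $0\le\sigma'\le1$, and $\sum_i\varepsilon_i\|\nabla^2b_i\|\le1$. Therefore

$$\psi+\tfrac12(\tau^2+s^2)\quad\text{is convex on }\mathbb R^4. \tag{2.4}$$

So the objectives are convex. Their sum is coercive, since it is at least $s^2+(z-1)^2+\sigma(t-1)+\varepsilon\sigma(-t)$ for some $\varepsilon>0$.

Let $x=(s,z,t)$ be a Pareto point. Only $\varphi_0^\tau$ depends on $t$, so

$$\sigma'(t-1)+\sum_i\varepsilon_i\sigma'(g_i)\,\partial_tg_i=0. \tag{2.5}$$

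The left side is negative for $t<0$ and positive for $t\ge2$. Hence $0\le t<2$.

If $|s|>1$, a small move of $s$ toward zero decreases both $\varphi_0^\tau$ and $\varphi_1^\tau$. If $z>1$, replacing $z$ by $1$ gives a dominating point. If $z<0$, replacing $z$ by $0$ does so too, because the terms of $\psi$ containing $z$ vanish when $z\le0\le t$. Consequently

$$E(\varphi^\tau)\subset[-1,1]\times[0,1]\times[0,2]\subset B, \tag{2.6}$$

and $\varphi^\tau\in\mathcal F$.

Next, put

$$r(s)=\inf\big(\{1\}\cup\{1/n:\ n!\,s\notin\mathbb Z\}\big).$$

This number is zero for irrational $s$ and positive for rational $s$. The infimum over $k$ of $\cos^{2k}(n!\,\pi s)$ equals $1$ if $n!\,s\in\mathbb Z$ and $0$ otherwise. For $0\le t\le1$, the inequality $z\le t/n+1$ follows from $z\le t$. Thus (2.1) gives

$$\sigma(t-1)+\psi=0\iff \kappa(\tau,s)\le t\le1\ \text{ and }\ z\le r(s)t. \tag{2.7}$$

Suppose that $x$ is a Pareto point with $t<1$. By (2.5), all $g_i\le0$, so $\psi=0$ at this point. Since $\psi\ge0$, its gradient vanishes there too. The $s$-derivatives of the objectives are therefore $2s$, $2(s-1)$ and $0$, which forces $s\in[0,1]$.

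By (2.7), the point $(s,r(s),1)$ has the same first two objective values as $x$, and

$$z\le r(s)t\le r(s)\le1 .$$

It would dominate $x$ unless $z=r(s)$. Since $t<1$, it follows that $z=r(s)=0$. Thus $x$ belongs to the right side of (2.3).

Conversely, let $x$ belong to the right side. Then $\varphi^\tau(x)=(s^2,(1-s)^2,1)$. Suppose that $\varphi^\tau(x')\le\varphi^\tau(x)$ for some $x'=(s',z',t')$. The inequalities $s'^2\le s^2$ and $(1-s')^2\le(1-s)^2$ give $s'=s$. Hence $\sigma(t'-1)+\psi(\tau,x')=0$, and (2.7) gives $z'\le0$. Therefore $\varphi^\tau(x')=\varphi^\tau(x)$. This proves (2.3).

Finally, replacing $t$ by $\max\{t,1\}$ increases no objective, and for $t\ge1$ the objectives do not depend on $\tau$. So the set $\varphi^\tau(\mathbb R^3)+\mathbb R^3_+$ does not depend on $\tau$. Its minimal elements form the Pareto front.

The theorem is proved.

**Theorem 2.2.** *Let $A\subset[0,1]$ be a nonempty analytic set. The function $\kappa$ can be chosen so that, for every $\tau\in[0,1]$, problem (2.2) has exactly one normal solution. It has the form $(s_\tau,0,0)$, where*

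$$0<s_\tau<\tfrac14\quad\text{for }\tau\in A,\qquad s_\tau=\tfrac1{\sqrt2}\quad\text{for }\tau\notin A. \tag{2.8}$$

*If $A$ is not Borel, then no Borel function $R$ satisfies $|R(\tau)-s_\tau|\le1/5$ for all $\tau\in[0,1]$.*

**Proof.** Take a continuous surjection $F:\mathbb N^{\mathbb N}\to A$. For $a=(a_1,a_2,\dots)$, define the continued fraction

$$c(a)=[0;4,a_1,4,a_2,4,a_3,\dots]\in(1/5,1/4).$$

The map $c$ is a homeomorphism onto a relatively closed subset of $\mathbb I$. It is increasing for the lexicographic order, because the $a_i$ occupy the even positions. Let

$$K=\overline{\{(F(a),c(a)):a\in\mathbb N^{\mathbb N}\}}\ \cup\ \big([0,1]\times\{1/\sqrt2\}\big).$$

Put $\kappa=0$ on $K$ and $\kappa=1$ elsewhere. This function is lower semicontinuous.

If $(F(a^n),c(a^n))\to(\tau,s)$ and $s$ is irrational, then $s=c(a)$ for some $a$, and $a^n\to a$. Hence $F(a)=\tau$. For $\tau\in[0,1]$ we obtain

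$$\Sigma_\tau:=\{s\in\mathbb I:(\tau,s)\in K\}=c(F^{-1}(\tau))\cup\{1/\sqrt2\}.$$

A nonempty closed subset of $\mathbb N^{\mathbb N}$ has a lexicographically least element, found by minimizing one coordinate after another. Therefore $\Sigma_\tau$ has a least element $s_\tau$, and (2.8) holds.

By (2.3), the Pareto points with $t<1$ form the set $\Sigma_\tau\times\{0\}\times[0,1)$. All other Pareto points have norm at least $1$. Thus $(s_\tau,0,0)$ is the unique normal solution.

If $|R(\tau)-s_\tau|\le1/5$ for all $\tau$, then $A=\{\tau:R(\tau)<1/2\}$. So $A$ is Borel whenever $R$ is.

The theorem is proved.

**Theorem 2.3.** *Let $m=\min\{N+1,\dim H\}$, and let $f$ be convex and Lipschitz. The following statements hold on $\mathcal F$.*

(i) *If $m=1$, then $v_f$ is regularizable with one limit.*

(ii) *If $m=2$, then $v_f$ is regularizable with two limits, and $\rho$ is not regularizable with one.*

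(iii) *If $m\ge3$, then $\rho$ is not Borel and is not regularizable with $k$ limits for any $k$.*

**Proof.** *Step 1: the negative statements.* An example extends to more objectives by repeating one of them. It extends to a larger space by adding $\|x'\|^2$ to $\varphi_0$, where $x'$ is the component in the orthogonal complement. Neither operation changes the Pareto set. So it suffices to treat three objectives on $\mathbb R^3$ and two objectives on $\mathbb R^2$.

For each $n$, partition $[0,1]$ into finitely many intervals of length at most $h_n$, with irrational interior division points. Let $Z$ be the countable set of all these division points. Let $\tau_n$ be the midpoint of the interval of the $n$th partition that contains $\tau$.

For (iii), use the family of Theorem 2.2 with $A$ not Borel. The map $\tau\mapsto\varphi^\tau$ is continuous and $\rho(\varphi^\tau)=s_\tau$, so $\rho$ is not Borel. Since $|\partial_\tau\psi|\le1/2$, the tuples $\tilde\varphi^n=\varphi^{\tau_n}$ are admissible data for $\varphi^\tau$. On these data every map in (1.5), however it is defined, becomes a step function of $\tau$. Iterated limits of step functions are Borel. Hence (1.5) cannot hold.

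For (ii), take $\kappa=0$ and use $s$ as the parameter. That is, consider on $\mathbb R^2$ the objectives

$$\sigma(t-1)+\psi(0,\tau,z,t),\qquad (z-1)^2.$$

The proof of Theorem 2.1, with $s$ held fixed, shows that this pair belongs to $\mathcal F$. It also shows that the Pareto points with $t<1$ form the set $\{0\}\times[0,1)$ for irrational $\tau$, and that there are none for rational $\tau$. So $\rho=0$ for irrational $\tau$ and $\rho\ge1$ for rational $\tau$.

This function has no point of continuity on the completely metrizable space $[0,1]\setminus Z$. But the step functions obtained by replacing $\tau$ with $\tau_n$ are continuous on that space. One limit is therefore impossible.

For the positive statements we need the sufficiency part of Vinokurov's criterion [9], whose short proof we include.

**Lemma.** *A function of class one on $\mathcal G\subset\mathcal F$ is regularizable with one limit. A pointwise limit of such functions is regularizable with two.*

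To prove it, let continuous functions $q_i$ converge pointwise to $v$. Put

$$\mathcal U_n=\{\chi\in\mathcal G:\|\chi-\tilde\varphi^n\|_B\le h_n\}.$$

Let $i(n)$ be the largest $i\le n$ for which the oscillation of $q_i$ on $\mathcal U_n$ is at most $1/i$. Output any value of $q_{i(n)}$ on $\mathcal U_n$, or zero if no such choice is possible.

The set $\mathcal U_n$ contains the true tuple $\varphi$ and has diameter at most $2h_n$. Thus $i(n)\to\infty$, and for large $n$ the output differs from $q_{i(n)}(\varphi)$ by at most $1/i(n)$. This proves the first assertion. The second follows by taking one more limit.

*Step 2: the structure of the Pareto set.* For $J\subset\{0,\dots,N\}$ define

$$S_j=\operatorname*{argmin}_B\varphi_j,\qquad S_J=B\cap\bigcap_{j\in J}S_j,\qquad G_J=\{x\in S_J:\varphi(x)\le\varphi(y)\ \ \forall y\in S_J\}.$$

Let $P$ be the set of points that minimize over $B$ some weighted sum $\sum_jw_j\varphi_j$ with all $w_j>0$. Let $U$ be the set of $x\in B$ for which no other $y\in B$ satisfies $\varphi(y)\le\varphi(x)$. By (1.2), the sets $P$, $U$ and $G_J$ lie in $E=E(\varphi)$. We claim that

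$$E=P\cup\bigcup_JG_J\quad\text{if }N=1,\qquad E=P\cup U\cup\bigcup_JG_J\quad\text{if }\dim H=2. \tag{2.9}$$

Let $N=1$ and $x\in E$. Separate the convex sets $\varphi(B)+\mathbb R_+^2$ and $\varphi(x)-\operatorname{int}\mathbb R_+^2$. This shows that $x$ minimizes over $B$ a weighted sum with nonnegative weights, not both zero. If both are positive, then $x\in P$. If only $w_j$ is positive, then $x\in S_j$. Being undominated, $x$ also minimizes the other objective on $S_j$, so $x\in G_{\{j\}}$.

Now let $\dim H=2$ and $x\in E\setminus U$. By convexity and Pareto optimality, $\varphi$ is constant on a nondegenerate segment in $B$ containing $x$. For points of $B$, membership in $P$ or $G_J$ depends only on the value of $\varphi$. We may therefore replace $x$ by the midpoint of the segment, which is interior to $B$.

Let $e$ be a unit normal to the segment, and put $J=\{j:x\in S_j\}$. If $J$ contains all indices, then $x\in G_J$. Assume it does not. Each $\partial\varphi_j(x)$ is a nonempty compact interval in the line $\mathbb Re$. It contains zero exactly when $j\in J$.

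If two of the intervals with $j\notin J$ lie on opposite sides of zero, then some combination of subgradients with all weights positive vanishes. In that case $x\in P$.

Otherwise, we may assume that all intervals with $j\notin J$ consist of positive multiples of $e$. If some $y\in S_J$ satisfied $\langle e,y-x\rangle<0$, every $\varphi_j$ with $j\notin J$ would have a negative directional derivative toward $y$. The remaining objectives are constant on $[x,y]$, so nearby points of this segment would dominate $x$. Hence $\langle e,y-x\rangle\ge0$ on $S_J$. The subgradient inequality now gives $x\in G_J$, proving (2.9).

*Step 3: two limits suffice when $m=2$.* Fix $M>\sup_B|f|$, and give the infimum of $f$ over the empty set the value $M$.

We use the following consequence of weak lower semicontinuity. If functions converge uniformly on $B$ to a continuous convex function, then every weak cluster point of a sequence of their minimizers minimizes the limit. Such cluster points exist because $B$ is weakly sequentially compact.

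Let $p_k(\varphi)$ be the infimum of $f$ over all minimizers on $B$ of weighted sums with weights in $[1/k,1]^{N+1}$. The preceding observation and compactness of the set of weights show that $p_k$ is lower semicontinuous. Clearly

$$p_k(\varphi)\to\inf_Pf. \tag{2.10}$$

If $\dim H<\infty$, put

$$u(\varphi)=\inf_{x\in B}\ \max\{f(y):y\in B,\ \varphi(y)\le\varphi(x)\}.$$

For fixed $x$, the maximum is upper semicontinuous in $\varphi$ by compactness of $B$. Hence $u$ is upper semicontinuous. By (1.2) and the definition of $U$,

$$v_f(\varphi)\le u(\varphi)\le\inf_Uf. \tag{2.11}$$

Finally, fix $J$. For $i\in J$ put $\mu_i=\min_B\varphi_i$. For $i\notin J$ put $\mu_i=\min_{S_J}\varphi_i$ if $S_J\ne\varnothing$, and $\mu_i=\sup_B\varphi_i$ otherwise.

The same observation shows that $\{\varphi:S_J\ne\varnothing\}$ is closed and that $\mu_i$ is lower semicontinuous on it. Since $\sup_B\varphi_i$ is continuous in $\varphi$ and is at least $\mu_i$, each $\mu_i$ is lower semicontinuous on all of $\mathcal F$. In every case,

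$$G_J=\{x\in B:\varphi_i(x)\le\mu_i\ \text{ for all }i\}.$$

The function

$$q_{J,k}(\varphi)=\min\Big\{M,\ \min_{x\in B}\Big[f(x)+k\sum_i\max\{0,\varphi_i(x)-\mu_i\}\Big]\Big\}$$

depends continuously on $(\varphi,\mu_0,\dots,\mu_N)$. It is therefore of class one.

The sequence $q_{J,k}$ is nondecreasing in $k$ and bounded above by $\inf_{G_J}f$. If its limit is less than $M$, the constraint violations at the inner minimizers tend to zero. A weak cluster point of these minimizers then belongs to $G_J$, and its $f$-value is at most the limit. In either case,

$$q_{J,k}(\varphi)\to\inf_{G_J}f. \tag{2.12}$$

Combining (2.9)–(2.12), we obtain

$$v_f=\lim_{k\to\infty}\min\big\{p_k,\ u,\ \min_Jq_{J,k}\big\},$$

where $u$ is omitted if $N=1$. Each function under the limit is of class one, so the Lemma completes (ii).

*Step 4: one limit suffices when $m=1$.* If $N=0$, then $v_f=p_1$ is lower semicontinuous.

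If $H=\mathbb R$, write $S_j=[a_j,b_j]$, $a=\max_ja_j$ and $b=\min_jb_j$. The functions $a$ and $b$ of $\varphi$ are lower and upper semicontinuous, respectively. On $B$, each $\varphi_j$ strictly decreases up to $a_j$ and strictly increases after $b_j$. It follows that $E$ is the closed segment with endpoints $a$ and $b$, in either order. Thus $v_f$ is a continuous function of $(a,b)$ and is of class one. The Lemma applies in both cases.

The theorem is proved.

The next result shows that the smooth functions in Theorem 2.2 cannot be replaced by analytic ones. Its proof uses directions of constancy, in the spirit of A. Ben-Israel, A. Ben-Tal and A. Charnes [13].

**Theorem 2.4.** *Let $\dim H<\infty$, let $N$ be arbitrary, and let $f$ be convex and Lipschitz. Then $v_f$ is regularizable with one limit on each of the following subclasses of $\mathcal F$:*

(a) *tuples with at least one strictly convex component;*

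(b) *tuples whose components are all real-analytic on $H$.*

**Proof.** In case (a), $\varphi$ is constant on no nondegenerate segment. Hence $E=U$, and (2.11) gives $v_f=u$. The Lemma applies.

In case (b), a component that is constant on a nondegenerate segment is constant on the whole line through it. By convexity it is then constant on every parallel line [14, Section 8]. Let $V_J(\varphi)$ be the subspace of directions in which all $\varphi_j$, $j\in J$, are constant, with $V_\varnothing=H$.

Suppose that $\varphi^n\to\varphi$ within the subclass, $\eta_n\in V_J(\varphi^n)$ and $\eta_n\to\eta$. Each $\varphi_j$, $j\in J$, is then constant on a short segment through the origin in direction $\eta$. So $\eta\in V_J(\varphi)$. Consequently $\dim V_J$ is upper semicontinuous, and $V_J$ varies continuously wherever its dimension is fixed.

Divide the subclass into finitely many parts according to the numbers $\dim V_J$ for all $J$. Each part is the intersection of an open set and a closed set, and hence is $F_\sigma$.

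Let $\varphi^n\to\varphi$ within one part, and let $x_n\in E(\varphi^n)$ converge to $x$. We claim that $x\in E(\varphi)$. Otherwise some $y\in B$ dominates $x$. Put

$$\eta=\tfrac12(y-x),\qquad J=\{j:\varphi_j(x+\eta)=\varphi_j(x)\}.$$

For $j\in J$, convexity makes $\varphi_j$ constant on $[x,y]$, so $\eta\in V_J(\varphi)$. For the remaining indices, of which there is at least one, $\varphi_j(x+\eta)<\varphi_j(x)$.

Choose $\eta_n\in V_J(\varphi^n)$ with $\eta_n\to\eta$. The point $x+\eta$ is interior to $B$, so uniform convergence on $B$ shows that $x_n+\eta_n$ dominates $x_n$ for $\varphi^n$ when $n$ is large. This contradiction proves the claim.

By the claim and compactness of $B$, the function $v_f$ is lower semicontinuous on each part. Preimages of open sets under $v_f$ are therefore $F_\sigma$ in the subclass. Thus $v_f$ is of class one, and the Lemma applies.

The theorem is proved.

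**Remark 2.1.** The obstruction in Theorem 2.2 does not depend on how the data error is measured. With finer partitions in Step 1, the errors in the gradients, and in any fixed finite number of higher derivatives, are also at most $h_n$ on the whole space. This covers the error model of [1].

Exact data do not help a method whose steps depend on $\tau$ in a Borel way, such as (1.4) with Borel parameter rules. Its output stays Borel after any countable succession of limits. Nor does randomization help. If an estimate $R(\tau,\omega)$ is jointly measurable and is within $1/5$ of $s_\tau$ with probability greater than $1/2$ for every $\tau$, then

$$A=\{\tau:\Pr[R(\tau,\omega)<1/2]>1/2\}$$

is Borel.

**Remark 2.2.** For every $N$ and $H$, (2.10) shows that two limits suffice to minimize $f$ over the set $P$ of properly efficient points. The same semicontinuity argument, with weights in the closed simplex, shows that one limit suffices for the weakly efficient points in $B$. The Pareto set lies between these two sets, but for $m\ge3$ no number of limits suffices for it.

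## 3. Application

Computing $v_f$ for a linear $f$ is the problem of optimization over the efficient set, studied since the work of J. Philip [15] and H. P. Benson [16]. With a parameter, it gives the optimistic value function of a semivectorial bilevel problem [17]. We can describe exactly which functions with values in $[0,1)$ arise in this way.

**Theorem 3.1.** *For $v:[0,1]\to[0,1)$, the following are equivalent:*

(a) *the set $\{\tau:v(\tau)<r\}$ is analytic for every real $r$;*

(b) *$v(\tau)=\inf\{t:(s,z,t)\in E(\varphi^\tau)\}$ for some smooth family of the form (2.2);*

(c) *$v(\tau)=v_f(\varphi^\tau)$ for some finite-dimensional $H$, some $N$, some convex Lipschitz $f$, and some continuous curve $\tau\mapsto\varphi^\tau$ in $\mathcal F$.*

**Proof.** Clearly (b) implies (c).

Assume (c). For each $k$, consider the pairs $(\tau,x)\in[0,1]\times B$ for which some $y\in B$ satisfies

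$$\varphi^\tau(y)\le\varphi^\tau(x),\qquad \sum_j\varphi_j^\tau(y)\le\sum_j\varphi_j^\tau(x)-\frac1k .$$

These pairs form a compact set. The complement of the union of these sets is $\{(\tau,x):x\in E(\varphi^\tau)\}$, which is therefore Borel. Intersecting it with $\{f<r\}$ and projecting gives (a).

Assume (a). The nonempty set

$$\{(\tau,r):v(\tau)<r<1\}=\bigcup_{q\in\mathbb Q\cap(0,1)}\{v<q\}\times(q,1)$$

is analytic. It is thus the image of a continuous map $(F_1,F_2)$ on $\mathbb I$. Let $K$ be the closure of $\{(F_1(s),s,F_2(s)):s\in\mathbb I\}$, and put

$$\kappa(\tau,s)=\min\big(\{1\}\cup\{r:(\tau,s,r)\in K\}\big).$$

This function is lower semicontinuous because $K$ is compact. For $s\in\mathbb I$, continuity of $F_1$ and $F_2$ gives $\kappa(\tau,s)=F_2(s)$ if $\tau=F_1(s)$, and $\kappa(\tau,s)=1$ otherwise. By (2.3), the infimum in (b) equals $\inf\{F_2(s):F_1(s)=\tau\}=v(\tau)$.

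The theorem is proved.

We turn to the two applications considered in [1]. For convex constraints $f_j(x)\le0$, one takes the violations $\varphi_j=\max\{0,f_j\}$ as objectives. For nonexpansive potential mappings $T_j$, one takes convex potentials of $I-T_j$. If the constraints or fixed point equations are inconsistent, the Pareto points are the optimal compromises. With one additional variable, the obstruction appears even when all operators are known exactly except for one additive constant.

**Theorem 3.2.** *There are nonnegative convex $C^\infty$ functions $f_0^\tau,f_1,f_2$ on $\mathbb R^4$, $\tau\in[0,1/2]$, with the following properties:*

(a) *each has a nonempty zero set, and their gradients have a common Lipschitz constant $L$;*

(b) *$\nabla f_0^\tau=\nabla f_0^0-2\tau e_1$, where $e_1$ is the first coordinate vector;*

(c) *each triple belongs to $\mathcal F$ and has a unique normal solution, which is not a Borel function of $\tau$.*

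**Proof.** Take $\kappa$ from Theorem 2.2 for an analytic non-Borel set $A\subset[0,1/2]$. For $x=(w,s,z,t)$, put

$$f_0^\tau=(w-\tau)^2+s^2+\sigma(t-1)+\psi(w,s,z,t),\qquad f_1=(s-1)^2,\qquad f_2=(z-1)^2 .$$

These functions are convex by (2.4), their Hessians are uniformly bounded, and their sum is coercive. Since $f_0^\tau(\tau,0,0,1)=0$, properties (a) and (b) follow.

If $x$ is a Pareto point, then $(s,z,t)\in E(\varphi^w)$ and

$$2(w-\tau)+\partial_w\psi=0 .$$

Hence $|w-\tau|\le1/4$, and (2.6) gives $x\in B$. If also $t<1$, then $\psi=0$ and $\nabla\psi=0$ at $x$, so $w=\tau$.

Conversely, let $w=\tau$ and let $(s,z,t)$ belong to (2.3). A point $(w',s',z',t')$ with no larger objective values must have $s'=s$, as in Theorem 2.1, and then $w'=\tau$. By that theorem it cannot dominate $x$.

Thus the Pareto points with $t<1$ form the set $\{\tau\}\times\Sigma_\tau\times\{0\}\times[0,1)$. Since $\tau^2+s_\tau^2\le3/4$, the unique normal solution is $(\tau,s_\tau,0,0)$. By (2.8), it is not Borel in $\tau$.

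The theorem is proved.

The mappings $T_0=I-\nabla f_0^\tau/L$, $T_1=I-\nabla f_1/L$ and $T_2=I-\nabla f_2/L$ are nonexpansive and potential, and each has fixed points. Changing $\tau$ only adds a constant vector to $T_0$. The step-function argument of Theorem 2.3 shows that no method, with any number of limits, recovers their compromise of least norm from approximate values of $\tau$ for all $\tau\in[0,1/2]$. So the consistency assumption in [1] cannot simply be dropped, whatever algorithm replaces (1.4).

## References

1. *Nguyen Buong.* Regularization inertial proximal point algorithm for unconstrained vector convex optimization problems // Ukr. Mat. Zh. – 2008. – **60**.
2. *Nguyen Buong.* Regularization for unconstrained vector optimization of convex functionals in Banach spaces // Zh. Vychisl. Mat. i Mat. Fiz. – 2006. – **46**, № 3. – P. 372–378.
3. *Bonnel H., Iusem A. N., Svaiter B. F.* Proximal methods in vector optimization // SIAM J. Optim. – 2005. – **15**. – P. 953–970.
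4. *Nefedov V. N.* On the approximation of a Pareto set // USSR Comput. Math. and Math. Phys. – 1984. – **24**, № 4. – P. 19–28.
5. *Löhne A., Rudloff B., Ulus F.* Primal and dual approximation algorithms for convex vector optimization problems // J. Global Optim. – 2014. – **60**. – P. 713–736.
6. *Lucchetti R. E., Miglierina E.* Stability for convex vector optimization problems // Optimization. – 2004. – **53**. – P. 517–528.
7. *Klepikova M. G.* Questions of stability of lexicographic optimization problems // Zh. Vychisl. Mat. i Mat. Fiz. – 1985. – **25**, № 1. – P. 32–44.
8. *Chen L., Xu J., Zhang J.* On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. – arXiv:2301.00712.
9. *Vinokurov V. A.* On the concept of regularizability of discontinuous mappings // Zh. Vychisl. Mat. i Mat. Fiz. – 1971. – **11**, № 5. – P. 1097–1112.
10. *Hansen A. C.* On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators // J. Amer. Math. Soc. – 2011. – **24**. – P. 81–124.
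11. *Blackwell D.* Discounted dynamic programming // Ann. Math. Statist. – 1965. – **36**. – P. 226–235.
12. *Kechris A. S.* Classical descriptive set theory. – New York: Springer, 1995.
13. *Ben-Israel A., Ben-Tal A., Charnes A.* Necessary and sufficient conditions for a Pareto optimum in convex programming // Econometrica. – 1977. – **45**. – P. 811–820.
14. *Rockafellar R. T.* Convex analysis. – Princeton: Princeton Univ. Press, 1970.
15. *Philip J.* Algorithms for the vector maximization problem // Math. Program. – 1972. – **2**. – P. 207–229.
16. *Benson H. P.* Optimization over the efficient set // J. Math. Anal. and Appl. – 1984. – **98**. – P. 562–580.
17. *Bonnel H., Morgan J.* Semivectorial bilevel optimization problem: penalty approach // J. Optim. Theory and Appl. – 2006. – **131**. – P. 365–382.
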